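# The synchronization threshold of inter-coupled Goodwin oscillators with steep repression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known sufficient conditions for the global synchronization of identical Goodwin oscillators, coupled by diffusion of their protein, require an algebraic connectivity proportional to the Hill coefficient $p$. We determine the true order of growth as $p\to\infty$, when the dimensionless degradation rates are fixed and have product less than one. On every connected undirected graph, the threshold is of exact order $\sqrt p$. The constant cannot be independent of the network size: the supremum of the threshold over all graphs lies between constant multiples of $p^{4/7}$ and $p^{3/4}$. The growth is caused only by solutions of small amplitude. Above a connectivity that depends neither on $p$ nor on the graph, every solution either synchronizes or eventually stays close to the equilibrium in mean square.

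## I. Introduction

A tissue produces a coherent rhythm only if its cellular clocks are coupled strongly enough. Each clock, in turn, needs sufficiently cooperative repression in order to oscillate. It is therefore natural to ask how much additional coupling a higher cooperativity requires.

The Goodwin oscillator [1] is the basic model for this question. Wang, Hori, Hara and Doyle [2] estimated the collective period of a network of such oscillators coupled through their protein. Their synchronization condition requires the algebraic connectivity $\varrho$ to grow linearly with the maximal slope of the Hill function, which is about $p/4$. They inferred that higher cooperativity needs stronger coupling. The condition comes from the incremental secant criterion [3], [4], and related passivity criteria cover several diffusing species [5], saturated coupling [6] and heterogeneous cells [7]. These criteria use the slope bound of the repression function, so with one diffusing species they require $\varrho$ of order $p$. In the other direction, [8] proposes a necessary condition by freezing the slope in the linearized equations. For three species it is of order $\sqrt p$. We know of no result that decides between these orders for fixed rates.

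This paper treats fixed dimensionless degradation rates with $b_1b_2b_3<1$, undirected coupling, and large $p$. We prove the following.

- Oscillations of large amplitude synchronize above a connectivity independent of $p$ and of the graph (Theorem 1).
- On every graph, $\varrho\ge Cp^{3/4}$ synchronizes all solutions (Theorem 2).
- For a fixed number of cells, the threshold is of exact order $\sqrt p$ (Theorem 3).
- Some complete graphs of size of order $p^{1/7}$ carry rotating waves at $\varrho\ge cp^{4/7}$ (Theorem 4).

The basic idea is to study the network average together with the deviations from it. The average is either repelled from the equilibrium, after which it crosses the steep part of the Hill function quickly, or it is slaved to the deviations. In the second case an energy balance decides whether the deviations can survive.

## II. Model description and transformation

We use the dimensionless network of [2]:

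$$
\dot X_1=f(X_3)-b_1X_1,\quad \dot X_2=X_1-b_2X_2-AX_2,\quad \dot X_3=X_2-b_3X_3. \tag{1}
$$

Here $X_1,X_2,X_3\in[0,\infty)^N$ hold the mRNA, protein and inhibitor concentrations of $N\ge2$ cells, and $f(x)=1/(1+x^p)$. Scalar functions, and addition of scalars, act on vectors entrywise.

**Assumption 1.** The matrix $A$ is the Laplacian of a connected undirected graph with nonnegative weights, and $\varrho$ is its second smallest eigenvalue. The rates $b_i>0$ are fixed, with $\theta:=b_1b_2b_3<1$. Finally, $p\ge p_0$, where $p_0$ is sufficiently large in terms of the $b_i$.

Assumption 1 is in force throughout. Positive constants $c,C$ depend only on the $b_i$ unless stated otherwise, and $a\asymp a'$ means $ca'\le a\le Ca'$.

**Definition 1.** A solution *synchronizes* if $x_{3,i}(t)-x_{3,j}(t)\to0$ for all $i,j$. The network is *synchronized* if every solution does. The *threshold* $\varrho_c(A,p)$ is the supremum of the algebraic connectivities of those multiples $\kappa A$, $\kappa>0$, for which the network is not synchronized.

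Let $x_0$ solve $f(x_0)=\theta x_0$. As $p\to\infty$ we have $f(x_0)\to\theta$, $x_0=1+O(1/p)$ and $-f'(x_0)\sim\theta(1-\theta)p$. Thus the oscillation condition of [2] holds. For $\theta>1$ it would fail at large $p$.

Extend $f$ by $1$ to the negative axis, and put

$$
F(\xi)=f(x_0+\xi)-f(x_0),\quad k=-F',\quad U(\xi)=-\int_0^\xi F,\quad \Lambda(\xi)=\min(|\xi|,p\xi^2).
$$

We have $0\le k\le p$, and $k(\xi)\ge cp$ for $|\xi|\le1/p$. Hence $U$ is convex and

$$
|F(\xi)|\asymp\min(1,p|\xi|),\qquad U\asymp\Lambda,\qquad U(\xi)\le-\xi F(\xi),\qquad F^2\le CpU. \tag{2}
$$

A bar denotes the average over cells. We use the normalized product $Y\cdot Y'=N^{-1}\sum_iY_iY_i'$ and its norm $|Y|$. Write

$$
X=X_3-x_0=m+Z,\qquad m=\overline X,\qquad Z=(z_i),\qquad w=\overline{F(X)},\qquad G=F(X)-w.
$$

Let $D=d/dt$, $\beta=b_1+b_3$ and $P(s)=\prod_i(s+b_i)=s^3+a_1s^2+a_2s+\theta$. Then (1) becomes

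$$
P(D)m=w, \tag{3}
$$

$$
P(D)Z+A(\ddot Z+\beta\dot Z+b_1b_3Z)=G. \tag{4}
$$

Since $G$ is the zero-mean part of $F(X)-F(m)$,

$$
|G|^2\le|F(X)-F(m)|^2\le\min\big\{1,\ p\,\overline{\Lambda(Z)},\ -p\,F(X)\cdot Z\big\}. \tag{5}
$$

Fix a solution. It is bounded, so its $\omega$-limit set $\mathcal L$ is compact and consists of solutions defined for all time. The solution synchronizes exactly when $Z=0$ on $\mathcal L$. The operator in (4) equals $(D+b_1)(D+b_3)(D+b_2+A)$, and $|e^{-At}Y|\le e^{-\varrho t}|Y|$ for $\overline Y=0$ and $t\ge0$. Variation of constants therefore gives, on $\mathcal L$,

$$
|m^{(j)}|\le C\quad(j\le3),\qquad \alpha:=\max_{\mathcal L}\big(|Z|+|\dot Z|+|\ddot Z|\big)\le\frac C\varrho\max_{\mathcal L}|G|. \tag{6}
$$

In particular,

$$
d:=\frac1p+\max_{\mathcal L}\frac1N\sum_i|z_i|\le\frac1p+\frac C\varrho. \tag{7}
$$

## III. Synchronization of large-amplitude oscillations

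We first show that the average is either very small or stays away from the equilibrium. The proof uses an indefinite quadratic form, in the spirit of R. A. Smith [9].

**Lemma 1.** There is $r_0>0$, depending only on the $b_i$, such that for $\varrho\ge C$ one of the following holds:

- (a) on $\mathcal L$, $|\dot m|\ge r_0$ whenever $|m|\le r_0$;
- (b) on $\mathcal L$, $|m|\le Cd$.

*Proof.* Let $\lambda=\max b_i$ and $\eta=e^{\lambda t}m$. Since $P(-\lambda)=0$,

$$
\dddot\eta+\gamma_1\ddot\eta+\gamma_2\dot\eta=e^{\lambda t}w,\qquad \gamma_1=a_1-3\lambda\le0,\quad \gamma_2=P'(-\lambda).
$$

Define $V=e^{-2\lambda t}\big[\tfrac12\dot\eta^2-\eta(\ddot\eta+\gamma_1\dot\eta+\tfrac12\gamma_2\eta)\big]$. This is a quadratic form in $(m,\dot m,\ddot m)$ with constant coefficients, and

$$
|V-\tfrac12\dot m^2|\le C|m|(|m|+|\dot m|+|\ddot m|). \tag{8}
$$

Differentiating and using (2) gives

$$
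\dot V+2\lambda V\ge-mw=-F(X)\cdot X+F(X)\cdot Z\ge c|m|-Cd.
$$

This holds on $\mathcal L$, and along the given solution at large times. So on an interval $J=[t,t+h]$ with $h\le1$,

$$
e^{2\lambda h}V(t+h)-V(t)\ge c_0\int_J|m|-C_0hd. \tag{9}
$$

Taylor's formula, the bound on $\dddot m$, and equivalence of norms on quadratic polynomials give

$$
h^j\max_J|m^{(j)}|\le C\Big(h^{-1}\int_J|m|+h^3\Big),\qquad j=0,1,2. \tag{10}
$$

By (8) and (10), there is $K\ge2c_0$ such that $\int_J|m|\ge h^4$ whenever $|V|\ge Kh^4$ somewhere on $J$.

Put $h_1=(2C_0d/c_0)^{1/3}$ and fix a small $h_0$. By (7) we may assume $h_1\le h_0$. For $h_1\le h\le h_0$, (9) yields two implications:

1. If $V(t)\ge Kh^4$, then $V(t+h)\ge(K+c_0/4)h^4$, and $V\ge Kh^4/2$ on $J$.
2. If $V(t+h)\le-Kh^4$, then $V(t)\le V(t+h)-c_0h^4/2$.

Suppose that $V\ge Kh_1^4$ at some large time. Iterate the first implication, increasing $h$ geometrically until it reaches $h_0$. Then $V\ge Kh_0^4/2$ at all sufficiently late times, and (8) gives (a).

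Otherwise $V\le Kh_1^4$ on $\mathcal L$. Also $V\ge-Kh_1^4$ there, since the second implication would otherwise make $V$ unbounded in backward time. Now (9) with $h=h_1$ gives $\int_J|m|\le Ch_1^4$, and (10) gives (b). ∎

**Theorem 1.** Under Assumption 1, there is $\varrho_0$, independent of $p$, $N$ and the graph, such that for $\varrho\ge\varrho_0$ every solution either synchronizes or satisfies

$$
\limsup_{t\to\infty}|X_3(t)-x_0|\le C\Big(\frac1\varrho+\frac1p\Big).
$$

*Proof.* Case (b) of Lemma 1 gives the displayed bound. We show that case (a) implies synchronization.

Take a solution in $\mathcal L$ and a unit interval $J$. The set $\{t\in J:|m|<r_0\}$ has at most $C$ components, and $m$ is monotone on each with speed at least $r_0$. Moreover $\int k=1$, and $k(\xi)\le1$ for $|\xi|\ge r_0/2$ because $p$ is large. Hence $\int_Jk(m+s)\,dt\le C$ for $|s|\le r_0/2$. Integration in $s$ gives

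$$
\int_J|F(m+z_i)-F(m)|\,dt\le C\max_J|z_i|\le C\|z_i\|_{H^1(J)}.
$$

If $\max_J|z_i|>r_0/2$, this bound is trivial.

Let $\sigma_0=\frac12\min b_i$, $\tilde Z=e^{\sigma_0t}Z$ and $\Gamma=e^{\sigma_0t}(F(X)-F(m))1_{t\le0}$. Pair $\Gamma$ with an $H^1$ test function, apply the last bound, and use the Cauchy–Schwarz inequality over cells and unit intervals. This gives

$$
\|\Gamma\|_{H^{-1}(\mathbb R)}\le C\|\tilde Z\|_{H^1(-\infty,0)}.
$$

By (4), $\tilde Z$ agrees for $t\le0$ with the response to $\Gamma$ of a stable causal system whose frequency response has norm at most $C/(\varrho(1+\omega^2))$. Therefore

$$
\|\tilde Z\|_{H^1(-\infty,0)}\le\frac C\varrho\|\tilde Z\|_{H^1(-\infty,0)}<\infty.
$$

For large $\varrho$ this forces $Z(0)=0$. The solution in $\mathcal L$ was arbitrary. ∎

## IV. Synchronization condition based on an energy balance

In this section $\varrho\ge C\sqrt p$ with $C$ large. By the proof of Theorem 1, we may assume case (b) of Lemma 1 when proving synchronization.

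### A. The energy balance

Let $\psi(t)=\operatorname{sech}\sigma t$, $\langle g\rangle=\int\psi g\,dt$ and $\|g\|^2=\langle|g|^2\rangle$. For a solution in $\mathcal L$, define

$$
I=\langle F(X)\cdot\dot Z\rangle,\qquad M^2=\|m\|^2+\|\dot m\|^2+\|\ddot m\|^2,\qquad \mathcal U=\overline{U(X)}.
$$

The number $I$ is the work done by the repression on the deviations. Let $I_*$ be its supremum over all solutions in $\mathcal L$. Also put

$$
E=\varrho(|Z|^2+|\dot Z|^2)+\overline{U(Z)},\qquad H=\max_{\mathcal L}E.
$$

The estimates below rest on the fact that $F(x)\dot x$ is an exact derivative. Forger [10] used this fact to study the period of a single oscillator.

**Lemma 2.** For a sufficiently small $\sigma>0$, depending only on the $b_i$,

$$
\varrho\|\dot Z\|^2+M^2+\langle\mathcal U\rangle\le CI,\qquad \|m\|^2\le CdI,\qquad \|\dot m\|^2+|\langle wm\rangle|\le C\sqrt d\,I, \tag{11}
$$

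$$
\alpha\le\frac C\varrho\min(1,\sqrt{pH}),\qquad H\le CI_*+C\sqrt{p/\varrho}\,\max_{\mathcal L}\dot m^2. \tag{12}
$$

Moreover, let $0\le\varepsilon\le1/d$, let $\mu(t)$ be a $C^1$ solution of $\overline{F(\mu+Z)}=\varepsilon\mu$, and put $\Delta=F(X)-F(\mu+Z)$. Then

$$
I\le2\langle\Delta\cdot\dot Z\rangle,\qquad \|F(\mu+Z)\|^2\le CpI. \tag{13}
$$

*Proof.* The constants in this proof are independent of small $\sigma$. We use $|\psi^{(j)}|\le C\sigma^j\psi$ for $j\le3$.

*Step I – The deviations.* Put $S=-\langle F(X)\cdot Z\rangle$ and $\mathcal D=\langle Z\cdot AZ+\dot Z\cdot A\dot Z\rangle$. Since $\psi(t)\le e^{\sigma|s|}\psi(t-s)$, the convolution estimate behind (6) also holds in the weighted norm. With (5), it gives

$$
\|Z\|^2+\|\dot Z\|^2+\|\ddot Z\|^2\le C\|G\|^2/\varrho^2\le CpS/\varrho^2.
$$

Multiply (4) by $\psi(\dot Z+\beta Z/2)$ and integrate. The right side is $I-\beta S/2$. The terms containing $A$ contribute at least $(c-C\sigma)\mathcal D$. After one integration by parts, the other terms are at most $CpS/\varrho^2$ in absolute value. Hence

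$$
\mathcal D+S+\|\ddot Z\|^2\le CI. \tag{14}
$$

*Step II – The average.* Integration by parts and (3) give

$$
|\langle wm\rangle|\le C(\|m\|^2+\|\dot m\|^2)\le C\|m\|M, \tag{15}
$$

and also $\|\ddot m\|^2\le-\langle w\dot m\rangle+C\|\dot m\|M$. By (2) and (15), $\langle\mathcal U\rangle\le S+C\|m\|M$. Since $\dot{\mathcal U}=-w\dot m-F(X)\cdot\dot Z$, we have $-\langle w\dot m\rangle\le I+\sigma\langle\mathcal U\rangle$. Together these inequalities give

$$
M^2\le CI+C\|m\|^{1/2}M^{3/2},\qquad\text{so}\qquad M^2\le CI+C\|m\|^2.
$$

Because $|m|\le Cd$ and $1/p\le d$, Jensen's inequality gives $m^2\le Cd\,\Lambda(m)\le Cd\,\mathcal U$. Thus $\|m\|^2\le Cd(I+M^2)$. As $d$ is small, (11) follows.

*Step III – Pointwise bounds.* The bound on $\alpha$ follows from (5) and (6). Together with $|F(Z)|^2\le CpH$, it gives $|\dot E|\le C\sqrt{p/\varrho}\,H$. So along some solution in $\mathcal L$, $E\ge H/2$ on an interval of length $c\sqrt{\varrho/p}$. Consider

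$$
\mathcal E=\tfrac12\dot Z\cdot A\dot Z+\tfrac12b_1b_3Z\cdot AZ+\mathcal U+\dot X\cdot\ddot X+\tfrac12a_1|\dot X|^2+\tfrac12\theta|X|^2.
$$

Equations (3) and (4) give

$$
\dot{\mathcal E}=|\ddot X|^2-a_2|\dot X|^2-\beta\dot Z\cdot A\dot Z.
$$

By (11) and (14), $\langle|\mathcal E|+|\dot{\mathcal E}|\rangle\le CI$. Hence $\mathcal E\le CI_*$ on $\mathcal L$.

Next, $\Lambda(z_i)\le4\Lambda(m+z_i)+4\Lambda(m)$ gives $\overline{U(Z)}\le C\mathcal U$. Therefore $cE+\frac12D|\dot X|^2\le CI_*$. Averaging over the interval just found yields

$$
H\le CI_*+C\sqrt{p/\varrho}\,\big(\max_{\mathcal L}\dot m^2+H/\varrho\big).
$$

The last term can be absorbed, which proves (12).

*Step IV – The reference level.* The number $\mu$ minimizes the convex function $s\mapsto\overline{U(s+Z)}+\varepsilon s^2/2$. The minimum value $W$ is at most $\mathcal U+\varepsilon m^2/2$, so $\langle W\rangle\le CI$. With (2), this proves the second part of (13). Also $\dot W=-F(\mu+Z)\cdot\dot Z$, so

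$$
I-\langle\Delta\cdot\dot Z\rangle=-\langle\dot W\rangle\le\sigma\langle W\rangle\le C\sigma I.
$$

We fix $\sigma$ so that $C\sigma\le1/2$. ∎

### B. Networks of arbitrary size

**Theorem 2.** Under Assumption 1, the network is synchronized whenever $\varrho\ge Cp^{3/4}$. The constant is independent of $N$ and of the graph.

*Proof.* By (11), $\dot m(0)^2\le C\|\dot m\|M\le Cd^{1/4}I$. Since $(p/\varrho)^2d\le C$, (12) gives $H\le CI_*$. As $|\xi|\le\Lambda(\xi)+1/p$, it follows that $d\le C(I_*+1/p)$. Consequently $\min(1,pI_*)\le CI_*/d$.

Take $\varepsilon=\varrho^{-1/3}/d$. The function $\mu$ exists and is $C^1$ by the implicit function theorem. Its defining equation and the monotonicity of $F$ give

$$
-F(\mu+Z)\cdot Z\ge\varepsilon\mu^2,
$$

$$
-\big(DF(\mu+Z)\big)\cdot\dot Z=\overline{k(\mu+Z)(\dot\mu+\dot Z)^2}+\varepsilon\dot\mu^2\ge\varepsilon\dot\mu^2.
$$

Integrating by parts and using (12) and (13), we obtain

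$$
\|\mu\|^2+\|\dot\mu\|^2\le\frac{C\alpha}\varepsilon\|F(\mu+Z)\|\le\frac{C\min(1,pI_*)}{\varepsilon\varrho}\le C\varrho^{-2/3}I_*.
$$

Hence, by (3), $|\langle w\mu\rangle|\le CM(\|\mu\|+\|\dot\mu\|)\le C\varrho^{-1/3}I_*$.

Since $0\le k\le p$ and $\overline\Delta=w-\varepsilon\mu$,

$$
|\Delta|^2\le-p(m-\mu)(w-\varepsilon\mu)\le p\big(w\mu-wm+\varepsilon m^2/4\big).
$$

Thus $\|\Delta\|^2\le Cp(\varrho^{-1/3}+\sqrt d)I_*$. Finally, $I\le2\|\Delta\|\,\|\dot Z\|$ and (11) give

$$
I_*\le C\frac p\varrho\big(\varrho^{-1/3}+\sqrt d\big)I_*.
$$

By (7), the factor is less than one when $\varrho/p^{3/4}$ is large enough. Then $I_*=0$, so $H=0$. ∎

### C. Networks of fixed size

To reach the order $\sqrt p$, we take $\varepsilon=0$ and prove two further lemmas. Let $v=\max_{\mathcal L}\max_i(|z_i|+|\dot z_i|)$.

**Lemma 3.** On $\mathcal L$, $|m|+|\dot m|\le Cv$.

*Proof.* Put $m_0=\max_{\mathcal L}|m|$ and $u=\max_{\mathcal L}|\dot m|$.

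*Step I – A fast average would rebound faster.* Suppose $u>K(v+m_0)$, where $K\ge32$ is a large constant. Choose a solution in $\mathcal L$ with $\dot m(0)=u$; the opposite sign is treated symmetrically. Then $r=u-\dot m$ takes values in $[0,2u]$ and satisfies

$$
\ddot r+a_1\dot r+a_2r=g:=a_2u+\theta m-w,\qquad r(0)=\dot r(0)=0.
$$

Here $g(0)=\ddot r(0)\ge0$. By the monotonicity of $F$, the function $g$ is nondecreasing while $\dot m\ge v$. For the same reason, $g(t)\ge g(0)$ whenever $t\ge0$ and $m(t)-m(0)\ge vt$.

Fix $\tau>0$ so that the impulse response of $D^2+a_1D+a_2$ lies between $0.99t$ and $1.01t$ on $[0,\tau]$. Put $R(t)=\int_0^t(t-s)g(s)\,ds$. Then $0.99R(t)\le r(t)\le1.01R(t)$ whenever $t\le\tau$ and $g\ge0$ on $[0,t]$.

Let $T\le\infty$ be the first positive time at which $\dot m=v$. Up to $T$, the function $R(t)/t^2=\int_0^1(1-s)g(ts)\,ds$ is nondecreasing. Hence $\int_0^tR\le tR(t)/3$ and $\dot R\ge2R/t$. The first inequality gives

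$$
m(t)-m(0)=ut-\int_0^tr\ge0.65\,ut,\qquad 0\le t\le\min(T,\tau).
$$

The left side is at most $2m_0$, so $T\le\tau/2$ for large $K$.

For $T\le t\le1.6T$, the bound $\dot m\ge-u$ gives $m(t)-m(0)\ge0.05uT\ge vt$. Thus $g\ge0$ there, $R$ is convex, and $R(1.6T)\ge2.2R(T)$. It follows that

$$
r(1.6T)\ge\frac{0.99\cdot2.2}{1.01}(u-v)>2u,
$$

a contradiction. Therefore $u\le K(v+m_0)$.

*Step II – The size of the average.* Suppose $m_0>4v$, and say $m(0)=m_0$. By Step I, $m\ge m_0/2$ on an interval of length $c$. There $w\le F(m_0/4)\le-cm_0/d$. Testing (3) against a fixed nonnegative bump function on this interval gives $cm_0/d\le Cm_0$. This is impossible for small $d$. ∎

For the rest of this subsection, constants may also depend on $N$. Thus $v\le C\alpha$ and $v^2\le CH/\varrho$. Define $\mu$ by $\overline{F(\mu+Z)}=0$, and put $\xi_i=\mu+z_i$ and $k_i=k(\xi_i)$. Monotonicity gives $|\mu|\le v$. So the $\xi_i$ are small, $\mu$ is $C^2$, and

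$$
\dot\mu=-\frac{\sum k_i\dot z_i}{\sum k_i},\qquad \ddot\mu=-\frac{\sum k_i\ddot z_i+\sum k'(\xi_i)\dot\xi_i^2}{\sum k_i}. \tag{16}
$$

**Lemma 4.** We have $|\dot\mu|\le v$, $|\ddot\mu|\le C(\alpha+pv^2)$ and $\langle|\ddot\mu|\rangle\le C\alpha$.

*Proof.* The first bound is immediate from (16). For the others we need a cancellation, because $\sum k_i$ can be very small. Put

$$
x_i=x_0+\xi_i,\quad f_i=f(x_i),\quad q_i=f_i(1-f_i),\quad s_i=2f_i-1,
$$

and let $q=\sum q_i$, $\pi_i=q_i/q$ and $s_*=\sum\pi_is_i$. Then $k_i=pq_i/x_i$ and $k'(\xi_i)/k_i=(ps_i-1)/x_i$.

We have $x_i=1+O(\alpha+1/p)$ and $p\alpha^2\le C$. Replacing $x_i$ by $1$ and $ps_i-1$ by $ps_i$ in these expressions changes $\ddot\mu$ by $O((1+p\alpha)v^2)=O(\alpha)$. Hence

$$
\begin{aligned}
-\ddot\mu&=p\sum_i\pi_is_i\Big(\dot z_i-\sum_j\pi_j\dot z_j\Big)^2+O(\alpha)\\
&=\frac p2\sum_{i,j}\pi_i\pi_j(s_i+s_j-s_*)(\dot z_i-\dot z_j)^2+O(\alpha).
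\end{aligned}
$$

Since $p\log x_i=p\xi_i+O(1)$, we have $q_i\asymp e^{-p|\xi_i|}$. Fix a pair $i,j$ and put $g=e^{-p|z_i-z_j|/2}$. If $\xi_i\xi_j\ge0$, then $\pi_i\pi_j\le\min(q_i/q_j,q_j/q_i)\le Cg^2$.

If $\xi_i\xi_j<0$, then $q_iq_j\asymp g^2$, $q\ge cg$ and $|s_i+s_j|\le Cq$. Let $n$ be the number of negative $\xi_l$. Since $\sum f_l=Nf(x_0)$,

$$
n-Nf(x_0)=\sum_{\xi_l<0}(1-f_l)-\sum_{\xi_l\ge0}f_l=qs_*+O(q^2)=O(q).
$$

Let $\nu$ be the distance from $Nf(x_0)$ to the integers; it does not depend on time. The last display gives $\nu\le Cq$. Either $|n-Nf(x_0)|=\nu$, or this number is at least $1/2$ and then $q\ge c$. In both cases $|s_*|\le\nu/q+Cq$. Therefore

$$
\pi_i\pi_j|s_i+s_j-s_*|\le C\Big(\frac{g^2}q+\frac{g^2\nu}{q^3}\Big)\le C\Big(g+\min\Big\{\frac g\nu,\frac\nu g\Big\}\Big),
$$

where the minimum is read as zero if $\nu=0$.

We have shown that, with $\zeta_{ij}=z_i-z_j$,

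$$
|\ddot\mu|\le C\alpha+C\sum_{i,j}pB(p\zeta_{ij})\dot\zeta_{ij}^2,\qquad B(s)=e^{-|s|/2}+e^{-\left||s|/2+\log\nu\right|}.
$$

Again the last term is omitted if $\nu=0$. Since $B\le2$, the pointwise bound follows. Since $\int B\le12$, the function $B$ has a primitive $\mathcal B$ with $|\mathcal B|\le12$. For each $\zeta=\zeta_{ij}$,

$$
\langle pB(p\zeta)\dot\zeta^2\rangle=-\int\mathcal B(p\zeta)\,D(\psi\dot\zeta)\,dt\le C\alpha.
$$

This proves the integral bound. ∎

**Theorem 3.** Under Assumption 1, every graph on $N$ nodes satisfies

$$
c\sqrt p\le\varrho_c(A,p)\le C_N\sqrt p.
$$

Here $c$ depends only on the $b_i$, and $C_N$ only on the $b_i$ and $N$.

*Proof.* *Step I – The upper bound.* Let $y=m-\mu$. Then $\Delta_i=-y\tilde k_i$, where $\tilde k_i=\int_0^1k(\xi_i+sy)\,ds$, and $\overline\Delta=w$. In particular $wy\le0$. Near zero $|k'|\le Cpk$, so the weights $\tilde k_i/\sum\tilde k_j$ and $k_i/\sum k_j$ differ by at most $Cp|y|$. By (16),

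$$
\Delta\cdot\dot Z=-w\dot\mu+O(pv|wy|). \tag{17}
$$

Substitute $w=P(D)m$ and integrate by parts. Lemmas 3 and 4, together with (15), give

$$
\langle|wy|\rangle=\langle w\mu\rangle-\langle wm\rangle\le Cv\langle|\mu|+|\dot\mu|+|\ddot\mu|\rangle+Cv^2\le Cv\alpha,
$$

$$
|\langle w\dot\mu\rangle|\le CM(\|\dot\mu\|+\|\ddot\mu\|)\le C\sqrt I\,\sqrt{\alpha^2+p\alpha v^2}.
$$

Inserting these bounds and (17) in (13), and then using (12), we find

$$
I_*\le C(\alpha^2+p\alpha v^2)\le CpH/\varrho^2.
$$

Lemma 3 also gives $\dot m^2\le CH/\varrho$. So (12) implies

$$
H\le C\Big(\frac p{\varrho^2}+\frac{\sqrt p}{\varrho^{3/2}}\Big)H.
$$

For $\varrho\ge C_N\sqrt p$ with $C_N$ large, this forces $H=0$.

*Step II – The lower bound.* At the equilibrium, an eigenvalue $\upsilon$ of $A$ contributes the characteristic factor $(s+b_1)(s+b_3)(s+b_2+\upsilon)+k(0)$. By the Routh–Hurwitz criterion, a pair of its roots crosses the imaginary axis exactly at the value $\upsilon=\varrho_H$ given by

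$$
\beta(b_1+b_2+\varrho_H)(b_2+b_3+\varrho_H)=k(0).
$$

Thus $\varrho_H\sim\sqrt{\theta(1-\theta)p/\beta}$.

We use the following Hopf theorem [11], [12]. Suppose that a smooth family of equilibria has invertible Jacobians and is hyperbolic except at one parameter value, across which the number of unstable eigenvalues changes. Then nonconstant periodic orbits accumulate at that equilibrium and parameter value.

Rescale $A$ so that $\varrho$ passes through $\varrho_H$. The theorem gives periodic orbits arbitrarily close to the equilibrium. They are not synchronous, since the equilibrium of a single cell is hyperbolic. Hence $\varrho_c\ge\varrho_H$. ∎

**Remark 1.** Step II is the standard linear obstruction, and is close to the argument of [8]. The new information is that, on a fixed graph, this obstruction determines the global threshold up to a factor bounded in $p$.

## V. Rotating waves in large networks

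We now show that $C_N$ cannot be bounded independently of $N$. In a rotating wave on the complete graph, the harmonics of order $N,2N,\dots$ are common to all cells, so the coupling does not act on them. They can supply the energy that the other harmonics dissipate. The construction adapts Tsypkin's Fourier analysis of relay oscillations [13]. Topological existence proofs for such waves in other all-to-all arrays appear in [14].

**Theorem 4.** Under Assumption 1, let $N$ be sufficiently large with $|\sin\pi N\theta|\ge\frac12\sin\pi\theta$, and let $p\ge CN^7$. Then, for some $\varrho\asymp N^4$, the complete graph with weights $\varrho/N$ has a periodic solution that does not synchronize. Consequently, for all large $p$,

$$
cp^{4/7}\le\sup_{N,A}\varrho_c(A,p)\le Cp^{3/4}. \tag{18}
$$

*Proof.* We seek $x_{3,j}(t)=x(\omega t+2\pi j/N)$, where $x$ is $2\pi$-periodic and $\omega=KN$ for a large constant $K$. Brackets $[\,\cdot\,]$ denote the mean over a period, and hats denote Fourier coefficients. Equations (3) and (4) become $L_n\hat x_n=\widehat{f(x)}_n$, where

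$$
L_n=\begin{cases}P(in\omega),&N\mid n,\\ (in\omega+b_1)(in\omega+b_3)(in\omega+b_2+\varrho),&N\nmid n.\end{cases}
$$

Let $\chi$ be the indicator of the arc $[-\pi\theta,\pi\theta]$, so that $\hat\chi_n=\sin(\pi n\theta)/(\pi n)$. Put $\eta=\sin(\pi\theta)/(4\pi)$ and

$$
\mathcal K=\{u\in L^2:\ 0\le u\le1,\ [\,|u-\chi|\,]\le\eta/N\}.
$$

Every $u\in\mathcal K$ has $|\hat u_1|\ge c$, $|\hat u_N|\ge\eta/N$, and $|\hat u_{jN}|\le1/N$ for $j\ne0$. Define

$$
y(s)=\sum_{n\ne0}\frac{\hat u_n}{L_n}e^{ins},\qquad \Psi(u,\varrho)=[uy']=2\sum_{n\ge1}n|\hat u_n|^2\frac{\operatorname{Im}L_n}{|L_n|^2}.
$$

*Step I – The energy balance changes sign.* For $n\ge1$ with $N\nmid n$,

$$
\operatorname{Im}L_n=n\omega(a_2+\beta\varrho-n^2\omega^2),\qquad |L_n|\asymp n^2\omega^2(\varrho+n\omega).
$$

For $N\mid n$, we have $-\operatorname{Im}L_n\asymp|L_n|\asymp n^3\omega^3$. Thus, when $\omega\le\varrho$,

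$$
\omega^3\Psi=\Psi_1-\Psi_2-\Psi_3,\qquad \Psi_1\asymp\frac1\varrho,\quad 0\le\Psi_2\le\frac{C\omega^2}{\varrho^2},\quad \Psi_3\asymp\frac1{N^4}.
$$

Here $\Psi_3$ collects the multiples of $N$. So there are $c_1<C_1$, independent of $K$, such that $\Psi>0$ at $\varrho=c_1N^4$ and $\Psi<0$ at $\varrho=C_1N^4$. This holds for all $u\in\mathcal K$ once $N$ is large in terms of $K$. From now on $\varrho\in\mathcal J=[c_1N^4,C_1N^4]$.

*Step II – The waveform.* Let $\varphi$ be the zero-mean periodic solution of $\varphi''=\chi-\theta$. It is even, and $\varphi'>0$ on $(0,\pi)$. Put $\delta=1/(\varrho\omega^2)$.

For $N\nmid n$, the number $\rho_n=-n^2/(\delta L_n)$ has modulus at most one. It tends to one for fixed $n$ as $N\to\infty$. These harmonics therefore contribute at most

$$
C\|u-\chi\|_{L^2}+C\sum_{N\nmid n}|\rho_n-1|/n^2=o(1)
$$

to $\|y/\delta-\varphi\|_{C^1}$. The multiples of $N$ contribute at most $CN^{-2}+C\varrho/(\omega N^3)\le o(1)+C/K$. Given a small $\kappa>0$, we fix $K$ and then take $N$ large, so that

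$$
\|y/\delta-\varphi\|_{C^1}\le\kappa\quad\text{on }\mathcal K\times\mathcal J. \tag{19}
$$

Now $\delta\asymp N^{-6}$, and $p\delta\to\infty$ as $N\to\infty$.

*Step III – A self-map of $\mathcal K$.* Let $\ell$ be the unique solution of $\theta\ell=[f(\ell+y)]$, and put $x=\ell+y$. Monotonicity gives $|\ell-x_0|\le C\delta$, so

$$
[f(x)]=\theta+O(\delta+1/p). \tag{20}
$$

As $p\delta\to\infty$, the function $a\mapsto f(1+\delta a)$ approaches a step at $a=0$. Hence (19) and (20) force $|(1-\ell)/\delta-\varphi(\pi\theta)|\le3\kappa$.

Fix $\tau_0>0$ so that $|\varphi'|\ge c$ within distance $2\tau_0$ of $\pm\pi\theta$. If $\kappa$ was chosen small enough, then:

- $|x'|\ge c\delta$ on these two arcs;
- $x$ crosses the level $1$ exactly twice, within $\tau_0/2$ of $\pm\pi\theta$;
- $|x-1|\ge c\delta$ at distance at least $\tau_0$ from $\pm\pi\theta$.

Thus $\{x<1\}$ is an arc, and its midpoint $\tau$ satisfies $|\tau|\le\tau_0/2$.

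The function $|f(a)-1_{a<1}|$ has integral at most $3/p$ and is monotone on each side of $1$. It follows that $[\,|f(x)-1_{x<1}|\,]\le C/(p\delta)$. By (20), the arc has length $2\pi\theta+O(\delta+1/(p\delta))$. Therefore $\mathcal T(u,\varrho)=f(x(\cdot+\tau))$ satisfies

$$
[\,|\mathcal T(u,\varrho)-\chi|\,]\le C\Big(\delta+\frac1{p\delta}\Big)\le\frac\eta N,
$$

provided that $p/N^7$ is large enough.

*Step IV – The fixed point.* The map $\mathcal T:\mathcal K\times\mathcal J\to\mathcal K$ is continuous in $L^2$, because $x$ depends continuously on the data in $C^1$ and its crossings are simple. Its range is bounded in $C^1$, hence precompact. Apply Schauder's theorem to

$$
(u,\varrho)\mapsto\big(\mathcal T(u,\varrho),\ \operatorname{proj}_{\mathcal J}(\varrho+\Psi(u,\varrho))\big).
$$

Step I excludes fixed points at the ends of $\mathcal J$. So there is a pair with $\Psi=0$ and $u=f(x(\cdot+\tau))$.

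It remains to show that $\tau=0$. The function $\Phi(a)=[f(x(\cdot+a))\,x']$ vanishes at $0$ by periodicity, and at $\tau$ because $\Psi=0$. Its derivative is

$$
\Phi'(a)=[f'(x)\,x'\,x'(\cdot-a)].
$$

Let $|a|\le\tau_0$. Within distance $\tau_0$ of $\pm\pi\theta$, we have $x'\,x'(\cdot-a)\ge c\delta|x'|$, and $f(x)$ varies by nearly one across each of these arcs. They therefore contribute at most $-c\delta$. The remainder is $O(p\delta^2e^{-cp\delta})=o(\delta)$. Hence $\Phi'<0$ and $\tau=0$.

Thus $x$ solves the Fourier equations. It is positive, and the corresponding periodic $X_1$ and $X_2$ are positive by variation of constants in (1). The solution does not synchronize because $\hat x_1\ne0$.

Finally, $\sin\pi\theta\le|\sin\pi N\theta|+|\sin\pi(N+1)\theta|$, so one of any two consecutive integers is admissible. For large $p$ we can therefore choose an admissible $N\asymp p^{1/7}$ with $p\ge CN^7$. This gives the lower bound in (18). The upper bound is Theorem 2. ∎

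**Remark 2.** Since $4/7>1/2$, these waves exist far above $\varrho_H$, where all modes transverse to the synchronization manifold are linearly stable at the equilibrium. In the networks used for (18), their period is of order $p^{-1/7}$, much shorter than the collective period estimated in [2]. We make no claim about their stability.

## VI. Conclusions

For fixed rates with $b_1b_2b_3<1$, steeper repression does require stronger coupling for global synchronization, but less than the secant condition suggests. On a fixed graph the requirement grows like $\sqrt p$. Over all graphs it remains sublinear, although large complete graphs can need more than any fixed multiple of $\sqrt p$. Oscillations of large amplitude synchronize at a connectivity independent of $p$.

The results are asymptotic in $p$. The constants depend on the dimensionless rates and have not been optimized, so we claim no numerical improvement at a particular Hill coefficient. Two questions remain open: the exact exponent in (18), and whether almost every solution synchronizes above a connectivity independent of $p$.
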